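\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\sd}{\bigtriangleup}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\best}{best}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Set Functions whose Superdifferentials have Polynomially Many Facets can be Maximized in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iyer and Bilmes asked whether the complexity of the inequalities describing the superdifferentials of a submodular function bounds the complexity of maximizing it. We show that the number of these inequalities is enough, and that submodularity is not needed. Given a value oracle for a set function on $n$ elements, and a number $D$ such that every superdifferential has at most $D$ facets, a deterministic algorithm finds an exact maximizer in time $n^{O(\log^2 D)}$. The facets are unknown to the algorithm, may involve all $n$ elements, and may change from one set to the next. The previous general result requires a short list of all possible facet normals as input. For integer-valued functions we also compute any superdifferential and evaluate the concave extension, with an extra factor polynomial in the encoding length. The maximization algorithm extends to independence systems and matroid bases when the constrained superdifferentials obey the same bound. It uses only comparisons, and works under a weaker, order-theoretic hypothesis. Under that weaker hypothesis we prove that $n^{\Omega(\log D)}$ queries are necessary for $n^3\le D\le 2^{\sqrt n}$, even for submodular functions. Whether the facet hypothesis allows time polynomial in $n$ and $D$ remains open.
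\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V=\{1,\dots,n\}$ with $n\ge2$. A function $f:2^V\to\mathbb R$ is \emph{submodular} if
\[
f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq V.
\]
Such a function can be minimized in polynomial time~\cite{gls}, while maximizing it can take exponentially many evaluations~\cite{fmv}. Some submodular functions are nevertheless easy to maximize, most notably the $M^\natural$-concave functions~\cite{murota}. This paper gives a general polyhedral condition under which exact maximization takes quasi-polynomial time.

\paragraph{Superdifferentials and optimality:}
Write $p(X)=\sum_{i\in X}p_i$. Following Iyer and Bilmes~\cite{ib}, the \emph{superdifferential} of a set function $f$ at $X$ is the polyhedron
\begin{equation}\label{eq:super}
\partial^f(X)=\{p\in\mathbb R^n: f(Y)-p(Y)\le f(X)-p(X)\ \text{ for all }Y\subseteq V\}.
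\end{equation}
Thus $X$ maximizes $f$ exactly when $\mathbf 0\in\partial^f(X)$. Each facet comes from one competing set $Y$. Together, these competitors form the smallest list against which $X$ must be tested to decide, for every $p$, whether $X$ maximizes $f-p$.

\paragraph{The facet number:}
Let $\phi(f)$ be the largest number of facets of any $\partial^f(X)$. It is $n$ for modular functions and $O(n^2)$ for $M^\natural$-concave functions, and it can be as large as $2^n-1$. A small facet number says that every set has a short optimality test. It does not say what the test is. A set $X$ might lose to a single distant competitor, hidden among exponentially many candidates. Our main result is that such a competitor can always be found.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given a value oracle for any $f:2^V\to\mathbb R$ and an integer $D\ge\phi(f)$, returns a maximizer of $f$ in time $n^{O(\log^2 D)}$.
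\end{theorem}

Oracle calls and comparisons of function values count as single steps, and logarithms are to base $2$. When $D$ is polynomial in $n$, the bound is $n^{O(\log^2n)}$.

\subsection{Motivation and Past Work}

Iyer and Bilmes~\cite{ib} approximate the superdifferential of a submodular function by outer bounds $\partial^f_{\sd(k,l)}(X)$, which are described by the competitors close to $X$ in Hamming distance. They observe that $\partial^f_{\sd(2,2)}$ is exact for $M^\natural$-concave functions. Two of their closing questions concern what lies beyond that class. One asks whether exactness for a constant $k=l$ leads to efficient maximization. The other, posed with the Lasserre hierarchy in mind, asks how the complexity of the inequalities needed for the superdifferential bounds the complexity of maximization. We take up this second question, measuring complexity by the number of inequalities.

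In economics, superdifferentials are called demand regions, and a list containing all their facet normals defines a \emph{demand type}~\cite{bk}. Normals of bounded support give the $\Delta$-substitutes of Nguyen and Vohra~\cite{nv}. The closest result to ours is due to Baldwin, D\"utting, Feldman and Schlesinger~\cite{bdfs}. They maximize $f-p$ with polynomially many value queries when all facet normals belong to one \emph{known} list of polynomial length. This covers every constant level of the Iyer--Bilmes hierarchy. Our theorem removes both requirements on the list, at quasi-polynomial cost: no normal has to be known, and the total number of normals may be exponential. Our outer loop, which releases one coordinate at a time, is the one used in~\cite{bdfs}; a similar argument gives Naddef's diameter bound for $0/1$ polytopes~\cite{naddef}. The new part is finding the competitors.

In local search, a list of competitors that decides optimality is an \emph{exact neighborhood}. For linear objectives, the smallest one is given by adjacency on the underlying polytope~\cite{swb,ps}. This fact has been used to show that exact neighborhoods for certain problems must be large. In the other direction, an oracle that finds improving solutions suffices for $0/1$ linear optimization~\cite{swz}. We assume only that a small exact neighborhood exists. Optimization by comparisons was recently studied in~\cite{comparison}, for an unknown linear objective over a known family. Our objectives are arbitrary.

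\subsection{Our Contributions}

\begin{itemize}
\item We prove a structural theorem. Call two sets adjacent if their superdifferentials share a facet. If $\phi(f)\le D$, then any two adjacent sets at Hamming distance $m\ge6$ are joined by a walk of $O(\log D)$ adjacencies, each spanning distance at most $12m/13$ (Corollary~\ref{cor:split}). The logarithmic number of steps is best possible.

\item We deduce Theorem~\ref{thm:main}, together with a version for independence systems and matroid bases whose constrained superdifferentials have at most $D$ facets (Theorem~\ref{thm:constrained}). In particular, suppose that the polytope of an independence system has maximum degree at most a given $D$. Then linear optimization over it takes $n^{O(\log^2D)}$ time with a membership oracle.

\item For integer-valued $f$ with $\phi(f)\le D$, we list the facets of any superdifferential and evaluate the concave extension. If $g$ is integer-valued and $\phi(-g)\le D$, we also decide whether an affine function lies between $f$ and $g$. The time bound is the same, up to a factor polynomial in the encoding length (Section~\ref{sec:polyalg}).

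\item We show that maximization needs only a bound $D$ on a smaller parameter, the \emph{link degree}, which depends only on how the sets are ranked (Theorem~\ref{thm:ordinal}). Under this hypothesis, $n^{\Omega(\log D)}$ queries are necessary for $n^3\le D\le2^{\sqrt n}$. We also show that the facet number cannot be replaced by the average number of facets or by the size of extended formulations (Section~\ref{sec:lower}). All these lower bounds use submodular functions.
\end{itemize}

\subsection{Road-Map of this paper}

Section~\ref{sec:poly} relates facets to links and gives examples. Section~\ref{sec:split} proves the structural theorem, which is the core of the paper. Section~\ref{sec:alg} turns it into algorithms. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open problems.

\section{Polyhedral and Ordinal Aspects of the Superdifferential}
\label{sec:poly}

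We work over a nonempty family $\cC\subseteq2^V$ of \emph{feasible} sets. The \emph{distance} between $X$ and $Y$ is $|X\sd Y|$. An \emph{interval} is a family $[A,B]=\{Z:A\subseteq Z\subseteq B\}$ with $A\subseteq B$. For $e\in B\setminus A$, its two \emph{$e$-halves} are $[A+e,B]$ and $[A,B-e]$. We write $\langle X,Y\rangle=[X\cap Y,X\cup Y]$ for the smallest interval containing $X$ and $Y$.

Call $\cC$ \emph{traversable} if, for all distinct $X,Y\in\cC$, the interval $\langle X,Y\rangle$ contains a feasible set at distance $1$ or $2$ from $X$. Every independence system, including $2^V$, is traversable: delete an element of $X\setminus Y$ if there is one, and otherwise add an element of $Y\setminus X$. The bases of a matroid are traversable by basis exchange. Some condition on $\cC$ is necessary, since a membership oracle for $\{\emptyset,H\}$ hides $H$.

\subsection{Facets and adjacency}

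For $f:\cC\to\mathbb R$ and $X\in\cC$, the constrained superdifferential $\partial^f_{\cC}(X)$ of~\cite{ib} is defined as in~\eqref{eq:super}, with $Y$ ranging over $\cC$. Let $\phi_{\cC}(f)$ be the largest number of facets of these polyhedra. Distinct feasible sets $X,Y$ are \emph{adjacent} if, for some $p$, they are the only maximizers of $f-p$ over $\cC$. The next lemma collects standard facts.

\begin{lemma}\label{lem:facets}
The facets of $\partial^f_{\cC}(X)$ correspond bijectively to the sets adjacent to $X$. For every $Y\in\cC$, the inequality of $Y$ is implied by the inequalities of those sets in $\langle X,Y\rangle$ that are adjacent to $X$.
\end{lemma}

\begin{proof}
The inequality of $Y\ne X$ reads $\langle p,1_Y-1_X\rangle\ge f(Y)-f(X)$. All these inequalities are strict at a point $p^0$ that is very negative on $X$ and very positive elsewhere. No two normals are positive multiples of each other. Hence the facets correspond to the irredundant inequalities, and these define the polyhedron.

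If $Y$ is adjacent to $X$, its inequality is the only tight one at some point of the polyhedron, so it is irredundant. Conversely, suppose that $p$ violates only the inequality of $Y$. The segment from $p^0$ to $p$ contains a point where this inequality is tight and all the others are strict. Hence $Y$ is adjacent to $X$.

For the last claim, Farkas' lemma gives weights $\mu_Z\ge0$ on the sets $Z$ adjacent to $X$ such that
\[
1_Y-1_X=\sum_Z\mu_Z(1_Z-1_X),\qquad f(Y)-f(X)\le\sum_Z\mu_Z\bigl(f(Z)-f(X)\bigr).
\]
The vectors $1_Z-1_X$ lie in one orthant, so no cancellation occurs. Therefore $\mu_Z>0$ implies $Z\in\langle X,Y\rangle$.
\end{proof}

\subsection{Links}

Let $\succ$ be any strict total order on $\cC$, where $X\succ Y$ means that $X$ is better than $Y$. If an interval $Q$ contains a feasible set, let $\best Q$ be its best feasible set. Two sets are \emph{linked} if they are the best sets of the two $e$-halves of some interval. The \emph{length} of the link is the distance between them. The \emph{link degree} of $\succ$ is the largest number of sets linked to any one set.

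\begin{observation}\label{obs:links}
\begin{enumerate}
\item[(a)] If a half $Q'$ of $Q$ contains a feasible set, then $\best Q'$ is equal to or linked to $\best Q$.
\item[(b)] Linked sets $X,Y$ are the best sets of the two $e$-halves of $\langle X,Y\rangle$, for some $e\in X\sd Y$.
\item[(c)] The two best feasible sets of an interval are linked.
\end{enumerate}
\end{observation}

\begin{proof}
For (a), if $\best Q\notin Q'$ then it is the best set of the other half. For (b), shrink the defining interval to $\langle X,Y\rangle$. For (c), split on an element where the two sets differ.
\end{proof}

Given $f$ and $p$, let $\succ_p$ rank the feasible sets by $f-p$, breaking ties in favor of larger $\sum_{i\in X}2^i$.

\begin{lemma}\label{lem:linkadj}
Sets that are linked for $\succ_p$ are adjacent. Hence the link degree of $\succ_p$ is at most $\phi_{\cC}(f)$, for every $p$.
\end{lemma}

\begin{proof}
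Put $q_i=p_i-\eta2^i$ with $\eta>0$ small. Then $f-q$ is injective on $\cC$ and induces $\succ_p$. Let $X,Y$ be the best sets of the $e$-halves of $[A,B]$. Change $q_e$ so that $X$ and $Y$ tie. This preserves the order within each half, so $X$ and $Y$ are now the only maximizers in $[A,B]$. Finally, decrease $q$ by a large constant on $A$ and increase it by that constant outside $B$. Then $X$ and $Y$ are the only maximizers in $\cC$.
\end{proof}

\subsection{Examples of functions with few facets}

A small facet number forces neither short normals nor few normals. To see this, say that $g$ has the \emph{pair exchange property} if, for all $X,Y$ and $e\in X\sd Y$, some $e'\in X\sd Y$ (possibly $e'=e$) satisfies
\[
g(X)+g(Y)\le g(X\sd\{e,e'\})+g(Y\sd\{e,e'\}).
\]
Every $M^\natural$-concave function has this property~\cite{murota}. It is a form of the exchange axiom for valuated delta-matroids~\cite{dw}.

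\begin{proposition}\label{prop:forest}
Let $f(X)=\sum_af_a(X\cap V_a)$, where each $f_a:2^{V_a}\to\mathbb R$ has the pair exchange property. Suppose that each element lies in one or two of the blocks $V_a$, and that the incidence graph of elements and blocks is a forest. Then $\phi(f)\le n(n+1)/2$.
\end{proposition}

\begin{proof}
Let $X,Y$ be the only maximizers of $f-p$. Start at an element of $X\sd Y$ and enter each block containing it. On entering a block through $e$, take the partner $e'$ given by the exchange property in that block. If $e'\ne e$ and $e'$ lies in a second block, enter that block; otherwise stop.

Since the incidence graph is a forest, no block is entered twice, and the visited elements $P\subseteq X\sd Y$ are the elements of a path. Each entered block meets $P$ in its own set $\{e,e'\}$, and the other blocks miss $P$. Summing the exchange inequalities gives
\[
f(X)+f(Y)\le f(X\sd P)+f(Y\sd P).
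\]
The same relation holds with equality for $p$. So $X\sd P$ is a maximizer and must equal $Y$. A path in a forest is determined by its two ends, which leaves at most $n(n+1)/2$ choices for $X\sd Y$.
\end{proof}

\begin{example}
The cut function of a path is submodular and has this form, with one block for each edge. Its only two maximizers are complementary, so a facet normal has support $V$. No fixed level $\partial^f_{\sd(k,k)}$ is exact for all paths.
\end{example}

\begin{example}
On the elements $x_0,\dots,x_r,c_1,\dots,c_r$, let $f(X)$ count the indices $i$ for which $|X\cap\{x_{i-1},x_i,c_i\}|$ is even. Each summand has the pair exchange property: take $e'\ne e$ whenever possible. Fix the elements $c_i$ by large positive or negative entries of $p$, and put $p=0$ elsewhere. Exactly two complementary subsets of $\{x_0,\dots,x_r\}$ are then optimal, and every complementary pair arises in this way. Thus $\phi(f)=O(n^2)$, although $f$ has at least $2^{r+1}$ different facet normals.
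\end{example}

These two functions are of course easy to maximize once their structure is known. The algorithms below assume no decomposition or exchange property.

\section{Splitting a Long Link}
\label{sec:split}

Throughout this section, $\cC$ is traversable and $\succ$ has link degree at most $D$, where $D\ge2$. Put
\[
t=\lceil\log D\rceil+2,\qquad \varepsilon=1/13 .
\]

\begin{theorem}[Splitting theorem]\label{thm:split}
If $X$ and $Y$ are linked and $m=|X\sd Y|\ge6$, then they are joined within $\langle X,Y\rangle$ by a walk of at most $4t+1$ links, each of length at most $12m/13$.
\end{theorem}

We may assume $Y\succ X$. The map $Z\mapsto Z\sd X$ preserves intervals, halves and distances, so we may also assume $X=\emptyset$ and $Y=U$, where $|U|=m$. By Observation~\ref{obs:links}(b), there is $e_0\in U$ with
\begin{equation}\label{eq:normal}
\best[\emptyset,U]=U,\qquad \best[\emptyset,U-e_0]=\emptyset .
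\end{equation}
Call a feasible set $Z\subseteq U$ \emph{low} if $|Z|\le\varepsilon m$, and \emph{high} if $|U\setminus Z|\le\varepsilon m$. Call an interval $[A,U\setminus B]$ \emph{wide} if $|A|,|B|\le2t$.

\subsection{An optimizer in the middle}

The main step shows that fixing $O(\log D)$ elements can move the optimum far from both $\emptyset$ and $U$. The idea is to reveal the low and high sets from best to worst. If the revealed low sets came to cover many $t$-tuples of elements, one high set would be linked to too many of them. The same holds with the two roles exchanged. So neither side ever covers many tuples, and some wide interval misses both sides.

\begin{lemma}\label{lem:middle}
Some wide interval contains a feasible set and has a best set that is neither low nor high.
\end{lemma}

\begin{proof}
Suppose not. List all low and high sets as $Z_1\succ Z_2\succ\dots\succ Z_N$, so that $Z_1=U$, and let $\cF_s=\{Z_1,\dots,Z_s\}$. Our assumption gives the following property:
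\begin{equation}\label{eq:closed}
\text{if a wide interval meets $\cF_s$, then its best set belongs to $\cF_s$.}
\end{equation}

Let $I$ and $J$ be independent uniformly random tuples in $U^t$. In set operations, a tuple stands for its set of entries. At stage $s$, say that $I$ is \emph{covered} if it is contained in a low member of $\cF_s$. Say that $J$ is \emph{avoided} if it is disjoint from a high member of $\cF_s$. Define
\[
\alpha_s=\Pr[I\text{ is covered}],\qquad
\beta_s=\Pr[J\text{ is avoided}],\qquad
\delta=2D\cdot6^{-t}.
\]
Since $2^t\ge4D$, we have $\delta\le\frac12\,3^{-t}$. We will show that $\alpha_s,\beta_s\le\delta$ at every stage.

\medskip\noindent\emph{Step 1: if $\cF_s$ has no low member, then $\alpha_s=0$ and $\beta_s\le\delta$.}

The first assertion is immediate. Since $\emptyset$ is low, every member of $\cF_s$ is better than $\emptyset$, and therefore contains $e_0$ by~\eqref{eq:normal}. Suppose that $J$ is avoided. Then $S=\best[\emptyset,U\setminus J]$ belongs to $\cF_s$ by~\eqref{eq:closed}. The best sets of the $e_0$-halves of this interval are $S$ and $\emptyset$. So $J\subseteq U\setminus S$ for one of the at most $D$ high sets $S$ linked to $\emptyset$. It follows that $\beta_s\le D\varepsilon^t\le\delta$.

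\medskip\noindent\emph{Step 2: if $\cF_s$ has both low and high members, and $\alpha_s,\beta_s\le\frac12(1-\varepsilon)^t$, then $\alpha_s,\beta_s\le\delta$.}

Let $E$ be the event that $I\subseteq Z\subseteq U\setminus J$ for some low $Z\in\cF_s$. For each covered $I$, fix one low member of $\cF_s$ containing it. The tuple $J$ misses that set with probability at least $(1-\varepsilon)^t$. Hence
\begin{equation}\label{eq:Elower}
\Pr[E]\ge(1-\varepsilon)^t\alpha_s .
\end{equation}

For an upper bound, fix a tuple $J=(j_1,\dots,j_t)$ that is not avoided. Put $J_b=\{j_1,\dots,j_b\}$, with $J_0=\emptyset$. Let $b$ be the largest index for which some high member of $\cF_s$ is disjoint from $J_b$, and let $S$ be the best such member. Then $0\le b<t$ and $j_{b+1}\in S$. Note that $S$ does not depend on $I$. We claim that
\begin{equation}\label{eq:claim}
\text{if $E$ holds, then $I\cap S$ is contained in a low set linked to $S$.}
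\end{equation}
Let $Z$ witness $E$. The wide interval $Q=[I\cap S,\,U\setminus J_b]$ contains both $S$ and $Z$. By~\eqref{eq:closed} and the choice of $S$, the best set of any wide subinterval of $Q$ that contains $S$ is either $S$ or a low member of $\cF_s$. There are two cases.

\begin{itemize}
\item Suppose that $\best Q=S$. Since $j_{b+1}\in S\setminus Z$, the interval $[I\cap S,\,U\setminus J_{b+1}]$ is a half of $Q$. It is wide and contains $Z$, so its best set belongs to $\cF_s$. By the maximality of $b$, this set is low. It contains $I\cap S$, and it is linked to $S$ by Observation~\ref{obs:links}(a).

\item Suppose that $\best Q$ is low. A random tuple lies in $S$ with probability at least $(1-\varepsilon)^t>\alpha_s$, so some tuple $I'\in S^t$ is not covered. Add the entries of $I'$, one at a time, to the lower end of $Q$. All the resulting intervals are wide and contain $S$. The last one contains no low member of $\cF_s$, so its best set is $S$. At some step, therefore, the best set changes from a low set to $S$. That low set contains $I\cap S$, and it is linked to $S$ by Observation~\ref{obs:links}(a).
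\end{itemize}

This proves~\eqref{eq:claim}. For our fixed $J$, the event $E$ thus implies $I\subseteq Z'\cup(U\setminus S)$ for one of at most $D$ low sets $Z'$. Each such union has at most $2\varepsilon m$ elements. Hence the conditional probability of $E$ is at most $D(2\varepsilon)^t$. For an avoided $J$, it is at most $\alpha_s$. Together with~\eqref{eq:Elower}, this gives
\[
(1-\varepsilon)^t\alpha_s\ \le\ D(2\varepsilon)^t+\alpha_s\beta_s .
\]
Since $\beta_s\le\frac12(1-\varepsilon)^t$, we obtain
\[
\alpha_s\le2D\Bigl(\frac{2\varepsilon}{1-\varepsilon}\Bigr)^t=\delta .
\]
This step used only~\eqref{eq:closed}, the degree bound and its own hypotheses. Complementation within $U$ preserves all of these, and exchanges low with high and $\alpha_s$ with $\beta_s$. So $\beta_s\le\delta$ as well.

\medskip\noindent\emph{Step 3: $\alpha_s,\beta_s\le\delta$ for all $s$.}

Step 1 covers $s=1$. Adding one low or high set increases $\alpha_s$ or $\beta_s$ by at most $\varepsilon^t$. If the bound holds at stage $s$, then
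\[
\alpha_{s+1},\beta_{s+1}\ \le\ \delta+\varepsilon^t\ \le\ 3^{-t}\ \le\ \tfrac12(1-\varepsilon)^t .
\]
Step 1 or Step 2 now restores the bound $\delta$ at stage $s+1$.

\medskip\noindent\emph{Step 4: the contradiction.}

By traversability, there is a chain of feasible sets from $\emptyset$ to $U$ whose sizes increase by at most $2$ at each step. Since $m\ge6$, it contains a set $M$ with $m/3\le|M|\le2m/3$. Each of the events $I\subseteq M$ and $J\subseteq U\setminus M$ has probability at least $3^{-t}>\delta$. So at stage $N$ we can choose $I\subseteq M$ that is not covered and $J\subseteq U\setminus M$ that is not avoided. The wide interval $[I,U\setminus J]$ contains the feasible set $M$, but contains no low or high set. This contradicts our assumption.
\end{proof}

\subsection{From the middle to the two ends}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By Lemma~\ref{lem:middle}, there are $A,B$ of size at most $2t$ such that $W=\best[A,U\setminus B]$ satisfies $\varepsilon m<|W|<(1-\varepsilon)m$. The set $W$ is also the best set of the subintervals $[A,W]$ and $[W,U\setminus B]$.

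By~\eqref{eq:normal} and Observation~\ref{obs:links}(a), $\best[\emptyset,W]$ is equal to or linked to $\emptyset$. Add the elements of $A$ to the lower end of $[\emptyset,W]$, one at a time. Each addition leaves the best set unchanged or moves it along a link. This gives a walk from $\emptyset$ to $W$, inside $[\emptyset,W]$, with at most $2t+1$ links.

Similarly, $\best[W,U]=U$. Removing the elements of $B$ from the upper end, one at a time, gives a walk from $U$ to $W$, inside $[W,U]$, with at most $2t$ links. Distances within either of the two intervals are less than $(1-\varepsilon)m=12m/13$.
\end{proof}

\begin{corollary}\label{cor:split}
Let $\cC$ be traversable and let $\phi_{\cC}(f)\le D$. Any two adjacent sets at distance $m\ge6$ are joined by a walk of at most $4t+1$ adjacencies, each spanning distance at most $12m/13$.
\end{corollary}

\begin{proof}
Choose $p$ for which the two sets are the only maximizers of $f-p$. They are linked for $\succ_p$ by Observation~\ref{obs:links}(c). Apply Theorem~\ref{thm:split} and Lemma~\ref{lem:linkadj}.
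\end{proof}

\begin{example}
The number of steps cannot be $o(\log D)$. Let $f(V)=1$ and $f=0$ elsewhere, and take $D=2^n$. The vector $p=(1/n,\dots,1/n)$ shows that $\emptyset$ and $V$ are adjacent. Two adjacent sets other than $V$ are also adjacent for the zero function, so they differ in one element. A walk from $\emptyset$ to $V$ whose steps span at most $12n/13$ therefore has at least $n/13$ steps.
\end{example}

\section{Algorithms for Functions with Few Facets}
\label{sec:alg}

In this section $\cC$ is traversable, and is given by a membership oracle together with one feasible set $X_0$. The integer $D\ge2$ is part of the input.

\subsection{Listing the links of a set}

Let $N_r(X)$ be the family of sets linked to $X$ at distance at most $r$. The splitting theorem produces candidates for $N_r(X)$ from shorter links. To keep the lists small, we must discard the false candidates. This can be done without looking at any further sets.

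\begin{lemma}[Filtering]\label{lem:filter}
Let $\cF$ be a family of feasible sets within distance $r$ of $X$ that contains $X$ and $N_r(X)$. A set $Y\in\cF$ is linked to $X$ if and only if, for some $e\in X\sd Y$, the sets $X$ and $Y$ are the best members of $\cF$ in their respective $e$-halves of $\langle X,Y\rangle$.
\end{lemma}

\begin{proof}
Necessity follows from Observation~\ref{obs:links}(b). For sufficiency, let $Q_X$ and $Q_Y$ be the two halves.

Suppose that $Q_X$ contains a feasible set better than $X$, and choose such a set $Z$ closest to $X$. Then $Z$ and $X$ are the two best feasible sets of $\langle X,Z\rangle$. By Observation~\ref{obs:links}(c), $Z\in N_r(X)\subseteq\cF$, contrary to the assumption on $X$. So $X=\best Q_X$.

Consequently $\best Q_Y$ is linked to $X$. It is within distance $r$ of $X$, so it belongs to $\cF$ and must equal $Y$.
\end{proof}

Let $L=4\lceil\log D\rceil+9$, which is the bound $4t+1$ of Theorem~\ref{thm:split}. The following procedure $\textsc{Neighbors}(X,r)$ recurses on distance, in the manner of Savitch's reachability algorithm~\cite{savitch}.

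\begin{enumerate}
\item If $r\le5$, let $\cF$ consist of all feasible sets within distance $r$ of $X$.
\item If $r\ge6$, put $r'=\lfloor12r/13\rfloor$ and $\cF=\{X\}$. Repeat $L$ times:
\[
\cF\ \leftarrow\ \cF\cup\bigcup_{Z\in\cF}\textsc{Neighbors}(Z,r').
\]
Then delete from $\cF$ the sets at distance more than $r$ from $X$.
\item Return the members of $\cF$ that pass the test of Lemma~\ref{lem:filter}.
\end{enumerate}

\begin{lemma}\label{lem:list}
If the link degree is at most $D$, then $\textsc{Neighbors}(X,r)$ returns $N_r(X)$ for every $X\in\cC$ and $r\le n$. It takes time $n^{O(\log^2D)}$.
\end{lemma}

\begin{proof}
We use induction on $r$. By Lemma~\ref{lem:filter}, it suffices to show that $\cF\supseteq N_r(X)$ before step 3. This is clear for $r\le5$. Let $r\ge6$, so that $5\le r'<r$. By induction, the repetitions in step 2 collect every set reachable from $X$ by at most $L$ links of length at most $r'$. A member of $N_r(X)$ at distance at most $5$ is reached in one step. Every other member is reached by Theorem~\ref{thm:split}.

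Each recursive call returns at most $D$ sets, so $|\cF|\le(D+1)^i$ after $i$ repetitions. A call therefore makes at most $(D+1)^L$ recursive calls, and its own work is polynomial in $n$ and $(D+1)^L$. The depth of the recursion is $O(\log n)$. The total time is
\[
n^{O(1)}(D+1)^{O(L\log n)}=n^{O(\log^2D)}.\qedhere
\]
\end{proof}

\subsection{Unconstrained and constrained maximization}

\begin{theorem}\label{thm:ordinal}
Let $\succ$ be a total order on a traversable family $\cC$, with link degree at most $D$. Given $D$, a feasible set, and oracles for membership and comparison, the best feasible set can be found deterministically in time $n^{O(\log^2D)}$.
\end{theorem}

\begin{proof}
Let $Q_i$ be the interval of sets that agree with $X_0$ outside $\{1,\dots,i\}$. Then $Q_0=\{X_0\}$, $Q_n=2^V$, and $Q_{i-1}$ is a half of $Q_i$. Put $X_i=\best Q_i$. By Observation~\ref{obs:links}(a), $X_i$ is the best member of
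\[
Q_i\cap\bigl(\{X_{i-1}\}\cup N_n(X_{i-1})\bigr).
\]
So $n$ applications of Lemma~\ref{lem:list} find $X_n$.
\end{proof}

\begin{theorem}\label{thm:constrained}
Let $\cC$ be traversable and let $\phi_{\cC}(f)\le D$. Given $D$, a feasible set, a vector $p$, and membership and value oracles, a maximizer of $f-p$ over $\cC$ can be found deterministically with $n^{O(\log^2D)}$ oracle calls and arithmetic operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linkadj}, Theorem~\ref{thm:ordinal} applies to $\succ_p$.
\end{proof}

Theorem~\ref{thm:main} is the case $\cC=2^V$ and $p=\mathbf 0$. When $f=0$, adjacency is the usual adjacency of vertices on the convex hull of $\{1_X:X\in\cC\}$. This gives the following special case.

\begin{corollary}
Suppose that the polytope of an independence system has maximum vertex degree at most a given $D$. Then any linear function can be maximized over it with $n^{O(\log^2D)}$ membership queries and arithmetic operations.
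\end{corollary}

The bound $D$ is needed only to know when to stop. One can try $D=2,4,8,\dots$, abandon any run in which a returned list has more than $D$ members, and keep the best output so far. An optimum is then reached within the stated time for the true value of the parameter.

\subsection{Superdifferentials, concave extensions and separation}
\label{sec:polyalg}

\begin{theorem}\label{thm:facets}
Let $\cC$ be traversable, and let $f:\cC\to\{-K,\dots,K\}$ satisfy $\phi_{\cC}(f)\le D$. Given $D$, a set $X\in\cC$, and membership and value oracles, all facets of $\partial^f_{\cC}(X)$ can be listed in time $n^{O(\log^2D)}\,\mathrm{poly}(\log K)$.
\end{theorem}

\begin{proof}
Run $\textsc{Neighbors}$ with adjacency in place of links, and with the following test in step 3. Keep $Y\in\cF\setminus\{X\}$ if its inequality is not implied by those of $\cF\setminus\{X,Y\}$. This is a linear program with at most $|\cF|$ constraints.

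Suppose that $\cF$ contains every set adjacent to $X$ within distance $r$. By Lemma~\ref{lem:facets}, an adjacent $Y$ passes the test. A nonadjacent $Y$ fails, because its inequality is implied by those of the adjacent sets in $\langle X,Y\rangle$, all of which belong to $\cF$. The proof of Lemma~\ref{lem:list} now applies, with Corollary~\ref{cor:split} in place of Theorem~\ref{thm:split}.
\end{proof}

The \emph{concave extension} of $f:2^V\to\mathbb R$ at $w\in[0,1]^n$ is the value of
\begin{equation}\label{eq:ext}
\min\{\langle p,w\rangle+c:\ p(X)+c\ge f(X)\text{ for all }X\}.
\end{equation}
This is a linear program over the generalized upper polyhedron of~\cite{ib}. The dual side of the concave Fenchel duality studied there, for two functions $f$ and $g$, is
\begin{equation}\label{eq:fenchel}
\min\{c+c':\ c\ge f(X)-p(X),\ \ c'\ge p(X)-g(X)\text{ for all }X\}.
\end{equation}

\begin{corollary}
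Let $f,g:2^V\to\{-K,\dots,K\}$ be given by value oracles, with $K$ and a bound $D\ge\phi(f),\phi(-g)$ known. One can solve~\eqref{eq:ext} for rational $w$, solve~\eqref{eq:fenchel}, and either find an affine $h$ with $f\le h\le g$ or conclude that none exists. The time is $n^{O(\log^2D)}$ times a polynomial in $\log K$ and the encoding length of $w$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:constrained}, applied to $f$ and to $-g$, solves the separation problems for both programs. For a rational polyhedron defined by inequalities of known bounded encoding length, linear optimization reduces in polynomial time to separation~\cite[Theorem~6.4.9]{gls}. This solves~\eqref{eq:ext} and~\eqref{eq:fenchel}.

If a solution of~\eqref{eq:fenchel} has $c+c'\le0$, then $h(X)=p(X)+c$ lies between $f$ and $g$. Conversely, any such $h$ gives a solution with $c'=-c$.
\end{proof}

\section{Lower Bounds for Submodular Functions}
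\label{sec:lower}

All our lower bounds come from one construction, which uses the standard device of raising a function at a single hidden set. Let $n=2r$, let $V=\{a_1,b_1,\dots,a_r,b_r\}$, and put $R=\{a_1,\dots,a_r\}$. Define
\[
f_0(X)=-\sum_{i=1}^r\bigl(|X\cap\{a_i,b_i\}|-1\bigr)^2-(|X|-r)^2-\frac{|X\cap R|}{n}.
\]
This is a modular function plus a sum of concave functions of cardinalities over a laminar family. It is therefore $M^\natural$-concave~\cite{murota}. Proposition~\ref{prop:forest}, with one block, gives $\phi(f_0)\le n(n+1)/2\le n^2-1$.

A \emph{transversal} is a set containing exactly one element of each pair $\{a_i,b_i\}$. Transversals have values in $[-\frac12,0]$, and all other sets have values at most $-1$. For a transversal $H$, let $f_H$ agree with $f_0$ except that $f_H(H)=1$. Then $H$ is the unique maximizer of $f_H$. All mixed second differences of $f_0$ are at most $-2$, and one value has been raised by at most $\frac32$. So $f_H$ is submodular.

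\begin{lemma}\label{lem:hide}
Let $\mathcal H$ be a family of transversals. A randomized algorithm that maximizes every $f_H$ with $H\in\mathcal H$, with probability at least $\frac12$, needs at least $|\mathcal H|/2-1$ value queries in the worst case.
\end{lemma}

\begin{proof}
Let $q$ bound the number of queries. Fix the random bits, and run the algorithm on $f_0$ for at most $q$ queries. Unless $H$ is queried or returned in this run, the run on $f_H$ is identical and fails. For uniformly random $H$, the success probability is thus at most $(q+1)/|\mathcal H|$.
\end{proof}

\subsection{The link degree does not give polynomial time}

\begin{theorem}\label{thm:lower}
Let $n$ be even and $n^3\le D\le2^{\sqrt n}$. Maximizing submodular functions whose order $\succ_{\mathbf 0}$ has link degree at most $D$ requires $n^{\Omega(\log D)}$ value queries, even with randomization.
\end{theorem}

\begin{proof}
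We first show that the order of $f_H$ has link degree at most $2^hn^2$, where $h=|H\cap R|$.

A link not involving $H$ comes from an interval that does not contain $H$, so it is also a link for $f_0$. Hence every set other than $H$ has at most $n^2$ links.

Now let $Z$ be linked to $H$. Then $Z$ is the best set for $f_0$ in a half of some interval $Q$ containing $H$. In the order of $f_0$, it is therefore equal to or linked to $Z_0=\best Q$. Since $Q$ contains a transversal, $Z_0$ is a transversal. If $a_i\in Z_0$ and $b_i\in H$, then replacing $a_i$ by $b_i$ would improve $Z_0$ within $Q$. So $Z_0\cap R\subseteq H\cap R$. There are at most $2^h$ choices for $Z_0$, and each leaves at most $n^2$ choices for $Z$.

Take $h=\lfloor\log(D/n^2)\rfloor$, so that $\frac13\log D-1\le h\le\sqrt n$. The number of transversals with $|H\cap R|=h$ is
\[
\binom rh\ge\Bigl(\frac{\sqrt n}{2}\Bigr)^h=n^{\Omega(\log D)}.
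\]
Apply Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Other measures of the superdifferential}

The next result shows that the hypothesis of Theorem~\ref{thm:main} cannot be dropped at even one set, and that small extended formulations are not a substitute for it.

\begin{theorem}\label{thm:average}
For even $n$, there is a family of submodular functions that requires $2^{n/2-1}-1$ value queries to maximize, even with randomization, and whose members have the following properties.
\begin{enumerate}
\item[(a)] All superdifferentials but one have at most $n^2$ facets. In particular, the average number of facets is at most $n^2+1$.
\item[(b)] Every superdifferential is a projection of a polyhedron with $O(n^2)$ inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
Take all $2^{n/2}$ functions $f_H$ and apply Lemma~\ref{lem:hide}.

If $X,Y\ne H$ are the only maximizers of $f_H-p$, then they are also the only maximizers of $f_0-p$. So each $X\ne H$ has at most $\phi(f_0)+1\le n^2$ adjacent sets. The set $H$ has fewer than $2^n$. This proves (a), and also (b) for $X\ne H$.

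For the remaining set we have
\[
\partial^{f_H}(H)=\bigl\{p:\ \max_Y\,[f_0(Y)-p(Y)]\le1-p(H)\bigr\}.
\]
The maximum is the length of a longest path in an acyclic graph. Its nodes record how many pairs have been processed and how many elements have been chosen. An arc either chooses a subset of the next pair or, after the last pair, adds the cardinality term. There are $O(n^2)$ arcs, and their lengths are affine in $p$. An upper bound on the longest path is expressed by node potentials, with one inequality for each arc and one for the two ends. This proves (b).
\end{proof}

The same construction shows that the cost in Theorem~\ref{thm:main} must grow at least polynomially with $D$. For $4n\le D\le2^n$, use $f_H$ on $2r$ of the elements, where $r=\lfloor\frac12\log(D/2)\rfloor$, and let the other elements have no effect. Adjacent sets then differ either within these $2r$ elements or in one other element. So the facet number is at most $4^r+n\le D$, while Lemma~\ref{lem:hide} requires $\Omega(\sqrt D)$ queries.

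\section{Conclusions and Future Work}
\label{sec:concl}

We have shown that a polynomial bound on the number of facets of every superdifferential makes exact maximization possible in quasi-polynomial time, with no other information about the function. The reason is that a long adjacency can always be bypassed by logarithmically many shorter ones. Several questions remain.

\begin{itemize}
\item Can a function with $\phi(f)\le D$ be maximized in time polynomial in $n$ and $D$? Theorem~\ref{thm:lower} does not exclude this, since it bounds only the link degree. It shows that a proof must use more than the link degree of the single order $\succ_{\mathbf 0}$.

\item For link degree $D$ in the range of Theorem~\ref{thm:lower}, the query complexity lies between $n^{\Omega(\log D)}$ and $n^{O(\log^2D)}$. We do not know the correct exponent.

\item Supermodular functions can be maximized in polynomial time, although they may have exponentially many facets. All of these come from subsets and supersets of $X$. Does Theorem~\ref{thm:main} remain true if only the facets coming from sets incomparable with $X$ are counted? A positive answer would cover the convex and the concave sides of submodularity with one algorithm.
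\end{itemize}

\end{document}
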